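# BSPDC: Exact Regularized Empirical Risk Minimization on Nearby Data for Ill-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Accelerated stochastic primal–dual methods need about $1+\sqrt{\kappa/n}$ passes over $n$ samples when the condition number is $\kappa$. We show that this dependence almost disappears when accuracy is measured by backward error. For convex losses and a convex regularizer, the proposed method, BSPDC, returns a predictor, a dual vector and a perturbation of the data matrix with rank at most two and Frobenius norm at most $\varepsilon$. On the perturbed data, with the original losses and regularizer, the duality gap is exactly zero. The method makes $\tilde O(1/\varepsilon)$ passes, and conditioning enters only through $\log\log\kappa$. Neither smoothness nor strong convexity is required. For linear programs, the running time has no dependence on conditioning or bit length. The rate $1/\varepsilon$ is optimal among methods that use matrix–vector products.

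**Keywords:** empirical risk minimization; ill-conditioned problems; backward error; primal–dual algorithm; coordinate ascent

## 1. Introduction

We study regularized empirical risk minimization (RERM) with linear predictors:

$$\min_{w\in\mathbb R^d}\ \Big\{P_X(w)=f(Xw)+g(w)\Big\},\qquad f(u)=\frac1n\sum_{i=1}^n\phi_i(u_i). \tag{1}$$

The rows $x_i$ of $X\in\mathbb R^{n\times d}$ are the samples, scaled so that $\|x_i\|\le1$. The dual objective is

$$D_X(\alpha)=-f^*(\alpha)-g^*(-X^T\alpha). \tag{2}$$

The standard examples are the linear SVM, ridge regression and logistic regression, with $g=\frac\lambda2\|w\|^2$, and the Lasso, with $g=\lambda\|w\|_1$.

For $1/\gamma$-smooth losses and $g=\frac\lambda2\|w\|^2$, put $\kappa=1/(\lambda\gamma)$. The ASPDC method of Liang et al. [1] needs only logarithmically many passes when $\kappa\le n/4$. Those authors ask for cheap iterations and fast convergence in the ill-conditioned regime as well.

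They describe ill-conditioning in two ways: $\kappa$ is large, and the solution is sensitive to changes in the data matrix. These are different properties. A problem with huge $\kappa$ may have a stable solution. If the solution is unstable, then imprecise data do not determine it. One goal makes sense in both cases.

**Definition 1.** *An $\varepsilon$-backward solution of (1) is a triple $(w,\alpha,E)$ with*

$$\|E\|_F\le\varepsilon,\qquad P_{X+E}(w)=D_{X+E}(\alpha).$$

Thus $w$ is an exact minimizer for the data $X+E$, and $\alpha$ certifies this. The labels, losses and regularizer are unchanged.

We compute such a triple in $\tilde O(\varepsilon^{-1}(\log\log\kappa)^2)$ passes, where $\tilde O$ hides powers of $\log((n+d)/\varepsilon)$. For $\varepsilon=1$ the cost is nearly linear, and the samples move by at most $n^{-1/2}$ in root mean square.

**Paper Organization.** Section 2 reviews earlier work, and Section 3 gives the assumptions. Section 4 constructs exact solutions for some data matrix. Section 5 brings that matrix close to $X$ and proves the main theorem. Section 6 gives applications and a lower bound, and Section 7 concludes. The lemmas are proved in Appendix A.

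## 2. Related Work

SDCA [2], its accelerated version [3] and SPDC [4] reduce the duality gap on the given data. Their pass counts grow polynomially with $\kappa/n$. For linear programs, the known first-order bounds depend on quantities such as the solution norm or a sharpness constant [5]. Renegar [6] related complexity to the size of the data perturbation that makes an instance ill-posed.

Backward error is classical in numerical linear algebra [7]. The closest work to ours is by Dereziński, Nakatsukasa and Rebrova [8]. They solve an $n\times n$ linear system to backward error $\|E\|_2\le\varepsilon\|X\|_2$ in time $O(n^2\log(n)/\varepsilon)$, regardless of its conditioning. Further results and lower bounds for linear systems appear in [9]. We know of no comparable result for general convex losses or for optimal solutions of linear programs. The added difficulty is that one perturbation must repair the nonlinear primal and dual optimality conditions together.

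Several ingredients below are borrowed. The perturbation in Lemma 1 is the two-sided residual construction of Kahan, Parlett and Jiang [10]. Inequality (6) is a case of the monotonicity of the homogeneous model of Andersen and Ye [11]. Splitting methods for homogeneous models appear in [12]. The correlation argument in Lemma 5 follows the modified perceptron of Blum, Frieze, Kannan and Vempala [13]. Our inner step is the ASPDC update [1], a relative of MISO [14], placed in a primal–dual proximal loop as in [15].

The resulting method has three properties, compared with earlier work in Table 1:

- **Cheap iterations.** For separable $g$, a step touches only the nonzero entries of one sample.
- **Almost no dependence on conditioning.** Conditioning affects only the lengths of two binary searches over exponents.
- **Exact optimality.** Any feature of the solution that is stable under small changes of the data is recovered exactly.

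**Table 1.** Guarantees and numbers of passes, with logarithmic factors omitted.

| Method | Problem | Guarantee | Passes |
|---|---|---|---|
| ASPDC [1] | smooth, $\ell_2$, $\kappa\le n/4$ | small gap on $X$ | $1$ |
| [3], SPDC [4] | smooth, strongly convex | small gap on $X$ | $1+\sqrt{\kappa/n}$ |
| [8] | dense square linear system | exact on $X+E$, $\lVert E\rVert_2\le\varepsilon\lVert X\rVert_2$ | $1/\varepsilon$ |
| BSPDC | convex RERM | exact on $X+E$, $\lVert E\rVert_F\le\varepsilon$ | $(\log\log\kappa)^2/\varepsilon$ |

## 3. Assumptions and Preliminary

Vector norms are Euclidean unless marked. Fix $\varepsilon\in(0,1]$ and write

$$N=n+d,\qquad S=\operatorname{nnz}(X)+N,\qquad \ell=\log(2N/\varepsilon).$$

**Assumption 1.** *Each $\phi_i:\mathbb R\to\mathbb R$ is convex, and $g$ is closed, proper and convex.*

**Assumption 2.** *$\|x_i\|\le1$ for every $i$.*

Let $M$ be the set of all *pairs* $(z,v)$ of the form

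$$z=(w,\alpha),\quad v=(\xi+X^T\alpha,\ u-Xw),\qquad \xi\in\partial g(w),\quad \alpha\in\partial f(u). \tag{3}$$

The primal–dual solutions of (1) are the points $z^*$ with $(z^*,0)\in M$.

The set $M$ is the graph of the sum of $\partial g\times\partial f^*$ and the skew map $K(w,\alpha)=(X^T\alpha,-Xw)$, where $\|K\|\le\sqrt n$. It is therefore maximal monotone [16]. We use two standard facts about such graphs. For $s>0$, every vector equals $z+sv$ for exactly one pair. Also, any two pairs satisfy

$$\langle z-z',v-v'\rangle\ge0,\qquad \|z-z'\|\le\|(z+sv)-(z'+sv')\|. \tag{4}$$

The last assumption only limits the orders of magnitude that must be searched.

**Assumption 3.** *A number $\Gamma\ge4$ is given such that:*

1. *some solution has $\Gamma^{-1}\le\|w^*\|,\|\alpha^*\|\le\Gamma$;*
2. *every pair has $\|z\|+\|v\|\ge\Gamma^{-1}$;*
3. *every pair with $\langle z,v\rangle\le0$ has $\|z\|^2\le\Gamma(\|z\|+\|v\|)$.*

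The number of passes will depend on $\log\log\Gamma$, so a very crude value is enough.

Call a pair *neutral* if $\langle z,v\rangle=0$. Since $\langle z,v\rangle=w^T\xi+\alpha^Tu$, this condition does not involve $X$. It is necessary for $(w,\alpha,\xi,u)$ to satisfy the optimality conditions of any data matrix. The next lemma gives the converse.

**Lemma 1.** *Let $(z,v)$ be neutral, with $z=(w,\alpha)$, $v=(q,p)$ and $w,\alpha\ne0$. Put*

$$E=\frac{pw^T}{\|w\|^2}-\frac{\alpha q^T}{\|\alpha\|^2}\Big(I-\frac{ww^T}{\|w\|^2}\Big). \tag{5}$$

*Then $P_{X+E}(w)=D_{X+E}(\alpha)$ and $\|E\|_F^2\le\|p\|^2/\|w\|^2+\|q\|^2/\|\alpha\|^2$. Moreover, any two neutral pairs, and any positive multiples of them, satisfy*

$$\langle z,v'\rangle+\langle z',v\rangle\le0. \tag{6}$$

**Lemma 2.** *In each case below, one pass either finds an $\varepsilon$-backward solution with $w=0$ or establishes Assumption 3.*

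1. *The losses are $1/\gamma$-smooth and $g=\frac\lambda2\|w\|^2$. After a change of units, $\Gamma=4\sqrt n(1+\kappa)/\varepsilon$.*
2. *The problem is an SVM with labels $\pm1$, or a Lasso with response normalized to $\|y\|^2=n$, and $0<\lambda\le1$. Here $\Gamma=4n/(\varepsilon\lambda)$.*

**Proof.** See Appendices A.1 and A.2. □

**Cost model.** We use exact real arithmetic, square roots, and the proximal maps of positive multiples of $g$ and $\phi_i$. A *pass* is $O(n)$ row operations and the accompanying proximal evaluations. For separable $g$, it costs $O(S)$ in expectation.

We also use *scalar searches*. Each finds a zero of a continuous function of one variable, given a sign change. The function does not involve $X$. We count these searches separately, and Appendix A.6 implements them in finitely many operations for all four standard examples.

## 4. A Primal–Dual Coordinate Method for Neutral Pairs

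Adding a quadratic term of weight $\eta$ to both sides of the saddle problem makes it easy to solve. The result has $v=-\eta z$, so it is not neutral unless $z=0$. We restore neutrality by moving the center of the quadratic along a ray.

Fix the parameters

$$\eta=\frac\varepsilon4,\quad \delta=\frac1{2400\sqrt N},\quad \Lambda=1+\frac{\sqrt n}\eta,\quad \sigma=\frac\delta{9\Lambda^2},\quad t=\frac\Gamma\delta,\quad B=t^3\Gamma .$$

The relative scale of $w$ and $\alpha$ is unknown. For $\tau\in[1/t,t]$, let $T_\tau(w,\alpha)=(\tau w,\alpha/\tau)$ and

$$M_\tau=\{(T_\tau z,\ \eta^{-1}T_\tau^{-1}v):(z,v)\in M\}.$$

With $g_\tau=g(\cdot/\tau)$ and $f_\tau=f(\cdot/\tau)$, this is the graph of

$$K/\eta+\mathcal N_\tau,\qquad \mathcal N_\tau=\eta^{-1}(\partial g_\tau\times\partial f_\tau^*).$$

Neutrality, (4) and (6) carry over to $M_\tau$. Items 2 and 3 of Assumption 3 hold in $M_\tau$ with $B$ in place of $\Gamma$. The two ratios in Lemma 1 do not depend on $\tau$. Hence a neutral pair of $M_\tau$ gives a backward solution with

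$$\|E\|_F\le\frac{\eta\|v\|}{\min\{\|w\|,\|\alpha\|\}}. \tag{7}$$

Algorithm 1 approximately solves $z+v=c$ in $M_\tau$. Its inner loop always works on a well-conditioned problem.

**Algorithm 1** Resolve$(\tau,c)$

1. Set $\theta=\eta/2$, $\sigma'=\sigma\theta^2/20$ and $z=0$.
2. Repeat steps 3–5 a total of $\lceil\theta^{-1}\log(1/\sigma')\rceil+1$ times.
3. Set $\bar c=(\bar c_w,\bar c_\alpha)=(1-\theta)z+\theta c$. Define
$$w(a)=\operatorname{prox}_{g_\tau/2}(\bar c_w-X^Ta/2),\qquad \beta(a)=\operatorname{prox}_{f_\tau^*/2}(\bar c_\alpha+Xw(a)/2),$$
and start from $a=\beta(0)$.
4. Do $n$ times: draw $i$ uniformly and set $a_i\leftarrow\beta_i(a)$.
5. Set $z=(w(a),\beta(a))$ and $e=(X^T(\beta(a)-a)/2,\,0)$. If $\|e\|>\sigma'\|z\|$, go back to step 4.
6. Return $z$ and $v=(\bar c-z+e)/\theta$.

For separable $g$, maintaining $X^Ta$ makes each update in step 4 cost $O(1+\operatorname{nnz}(x_i))$.

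**Lemma 3.** *Algorithm 1 returns $(z,v)\in M_\tau$ with $\|z+v-c\|\le\sigma\|z\|$. Its expected cost is $O(\ell^2/\varepsilon)$ passes.*

**Proof.** See Appendix A.3. □

Let $J=(I+\mathcal N_\tau)^{-1}$. This map is nonexpansive and is evaluated by proximal maps alone.

**Algorithm 2** Neutral$(\tau,c)$, for a unit vector $c$

1. Set $\rho_-=1/(8B)$, $\rho_+=20B/\delta^2$ and $(z_\pm,v_\pm)=\text{Resolve}(\tau,\rho_\pm c)$. If $\langle z_+,v_+\rangle\le0$, report failure.
2. While $\rho_+>(1+\sigma)\rho_-$, compute $(z,v)=\text{Resolve}(\tau,\rho c)$ at $\rho=\sqrt{\rho_-\rho_+}$. Let $(\rho,z,v)$ replace the "$+$" triple if $\langle z,v\rangle>0$, and the "$-$" triple otherwise.
3. Set $h_\pm=z_\pm+v_\pm-Kz_\pm/\eta$. By a scalar search, find $h$ on the segment $[h_-,h_+]$ with $\langle J(h),h-J(h)\rangle=0$.
4. Return $z=J(h)$, $v=h-z+Kz/\eta$ and $\rho=\rho_+$.

**Lemma 4.** *Algorithm 2 makes $O(\ell+\log\log\Gamma)$ calls to Algorithm 1. Unless it fails, it returns a neutral pair of $M_\tau$ with*

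$$\|(z+v)/\rho-c\|\le\delta. \tag{8}$$

*It cannot fail if $M_\tau$ has a neutral pair $(z',v')$ with $z'\neq0$, $\|v'\|\le\|z'\|$ and $\langle z',c\rangle\ge\delta\|z'\|$.*

**Proof.** See Appendix A.4. □

## 5. BSPDC for Ill-Conditioned Problems

By (7), two tasks remain. The residual $v$ must be small relative to $z$, and the two blocks of $z$ must have comparable norms.

Call a neutral pair *flat* if $z\ne0$ and $\|v\|\le0.15\|z\|$. Algorithm 3 finds one by a nonlinear form of inverse iteration. Below, $\Pi$ is the identity or one of the projections $\Pi_w,\Pi_\alpha$ onto the two blocks.

**Algorithm 3** Flat$(\tau,\Pi)$

1. Draw independent signs on the coordinates kept by $\Pi$, and normalize them to a unit vector $c$.
2. Repeat steps 3–4 at most $\lceil201\log(1/\delta)\rceil$ times, then restart from step 1.
3. Compute $(z,v,\rho)=\text{Neutral}(\tau,c)$. If it fails or $\Pi z=0$, restart from step 1.
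4. If $\|\Pi z\|\ge0.99\rho$, return $(z,v)$. Otherwise set $c=\Pi z/\|\Pi z\|$.

**Lemma 5.** *Suppose that $\Pi=I$, or $(\tau,\Pi)=(t,\Pi_w)$, or $(\tau,\Pi)=(1/t,\Pi_\alpha)$. Then Algorithm 3 returns a flat pair with $\|\Pi z\|\ge0.98\|z\|$, after $O(\ell)$ expected calls to Algorithm 2.*

**Proof.** The details are in Appendix A.5. By (6), a step almost preserves the inner product with a true solution. If the algorithm does not stop, the step shortens the vector, so normalization increases the correlation by a fixed factor. □

Call a flat pair *primal* if $\|\alpha\|<0.1\|z\|$, *dual* if $\|w\|<0.1\|z\|$, and *balanced* otherwise. The type returned need not vary monotonically with $\tau$. It is enough to find opposite types at two nearby values and merge them.

**Algorithm 4** BSPDC (backward-stable primal–dual coordinate method)

1. Set $\tau_+=t$ and $\tau_-=1/t$. Store the pairs Flat$(\tau_+,\Pi_w)$ and Flat$(\tau_-,\Pi_\alpha)$. Whenever a call to Flat returns a balanced pair, go to step 4 with that pair.
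2. While $\tau_+>1.1\tau_-$, call Flat$(\tau,I)$ at $\tau=\sqrt{\tau_-\tau_+}$. A primal result replaces $\tau_+$ and its pair. A dual result replaces $\tau_-$ and its pair.
3. Express both stored pairs in $M_{\tau_+}$, and let $z_1,z_2$ be their $z$-vectors normalized to unit length. Call Neutral$(\tau_+,c)$ with $c=(z_1+z_2)/\|z_1+z_2\|$.
4. Map the resulting pair back to $M$. Output $w$, $\alpha$ and the matrix $E$ of (5) in factored form.

**Theorem 1.** *Under Assumptions 1–3, BSPDC stops with probability one and returns an $\varepsilon$-backward solution with $\operatorname{rank}E\le2$. In expectation it uses*

$$O\Big(\frac{\ell^3(\ell+\log\log\Gamma)^2}{\varepsilon}\Big)$$

*passes and $O(\ell(\ell+\log\log\Gamma))$ scalar searches.*

**Proof.** A balanced pair gives $\|E\|_F\le1.5\eta\le\varepsilon$ by (7). Suppose that none is found. By Lemma 5, the initial pair at $\tau_+$ is primal and the initial pair at $\tau_-$ is dual. Step 2 preserves this.

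Changing $\tau$ by a factor of at most $1.1$ changes a ratio of norms by a factor of at most $1.21$. In step 3 we therefore have positive multiples $(z_j,v_j)$ of neutral pairs, with $z_j=(w_j,\alpha_j)$ and

$$\|z_j\|=1,\qquad \|v_j\|\le0.2,\qquad \|\alpha_1\|\le0.13,\qquad \|w_2\|\le0.13 .$$

Hence $\langle z_1,z_2\rangle\ge-0.26$, and

$$\langle z_j,c\rangle=\sqrt{(1+\langle z_1,z_2\rangle)/2}\ge0.6\qquad(j=1,2).$$

By Lemma 4, the last call succeeds. Let $(\hat z,\hat v)$ be its output divided by $\rho$. Neutrality and (8) give $\|\hat z\|,\|\hat v\|\le1+\delta$. By (6) and (8),

$$\langle z_j,\hat z\rangle\ge\langle z_j,c\rangle-\delta-\langle z_j,\hat v\rangle\ge0.6-\delta+\langle\hat z,v_j\rangle\ge0.4-1.2\delta .$$

For $j=1$, this gives

$$\|\hat w\|\ge\langle z_1,\hat z\rangle-\|\alpha_1\|\|\hat\alpha\|\ge0.4-1.2\delta-0.13(1+\delta)\ge0.26 .$$

The case $j=2$ gives $\|\hat\alpha\|\ge0.26$. By (7), $\|E\|_F\le\eta(1+\delta)/0.26\le\varepsilon$.

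Each round of step 2 halves $\log(\tau_+/\tau_-)$. There are thus $O(\log\log t)=O(\ell+\log\log\Gamma)$ calls to Algorithm 3. The bounds of Lemmas 3–5 hold conditionally on the past, and multiplying them gives the stated cost. □

## 6. Applications and a Lower Bound

Lemma 2 and Appendix A.6 give the result for the standard examples.

**Corollary 1.** *For smooth convex losses with $\ell_2$ regularization, an $\varepsilon$-backward solution can be found in*

$$O\big(\varepsilon^{-1}\ell^3(\ell+\log\log(4+\kappa))^2\big)$$

*expected passes. The same holds for the SVM and the Lasso of Lemma 2, with $\kappa=1/\lambda$. For the SVM, ridge regression and the Lasso, the total expected running time is at most $O(S)$ times this bound.*

The next corollary concerns the original data. It shows that a large $\kappa$ is almost harmless unless the solution is sensitive to $X$.

**Corollary 2.** *Let $W$ be the set of all minimizers of $P_{X+E}$ over $\|E\|_F\le\varepsilon$, let $w^*$ minimize $P_X$, and let $w$ be the output of BSPDC.*

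1. *If all members of $W$ have the same support or sign pattern, then $w$ has exactly that of $w^*$.*
2. *If $W$ lies within distance $\chi\varepsilon\|w^*\|$ of $w^*$, then $w$ has relative error at most $\chi\varepsilon$.*
3. *If the losses are $L$-Lipschitz, then $P_X(w)\le P_X(w')+L\varepsilon(\|w\|+\|w'\|)/\sqrt n$ for every $w'$.*

**Proof.** The first two claims hold because $w,w^*\in W$. For the third, combine $P_{X+E}(w)\le P_{X+E}(w')$ with $|f((X+E)s)-f(Xs)|\le L\varepsilon\|s\|/\sqrt n$ at $s=w$ and $s=w'$. □

For linear programs, even the doubly logarithmic factor disappears.

**Theorem 2.** *Consider $\min\{c^Tx:Ax\le b,\ x\ge0\}$, scaled so that the rows of*

$$X=\begin{pmatrix}A&-b\\c^T&0\end{pmatrix}$$

*have norm at most one. In $O(S\ell^5/\varepsilon)$ expected operations, one can find a program whose data are within Frobenius distance $\varepsilon$, together with either an exactly optimal primal–dual pair for it or an exact Farkas certificate of its primal or dual infeasibility.*

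**Proof.** Let $H=26N/\varepsilon$ and $U=H^2$. Let $g$ be the indicator of $[0,U]^{d-1}\times\{1\}$, and let $f(u)=U\sum_{i<n}(u_i)_++u_n$. A solution exists because $g$ has compact domain. Every pair has $w=(x,1)$ and $\alpha=(y,1)$, with entries in $[0,U]$. Assumption 3 therefore holds with $\Gamma=\sqrt N\,U$.

Apply Theorem 1 with accuracy $\varepsilon/2$, using Appendix A.6 for the scalar searches. The perturbation of the corner entry only adds a constant to the objective. Write $\tilde A,\tilde b,\tilde c$ for the perturbed data, and $r_-=(-r)_+$. The zero duality gap reads

$$\tilde c^Tx+\tilde b^Ty+U\|(\tilde Ax-\tilde b)_+\|_1+U\|(\tilde A^Ty+\tilde c)_-\|_1=0. \tag{9}$$

If both norms vanish, $(x,y)$ is an optimal pair. Otherwise the optimality conditions force an entry of $x$ or $y$ to equal $U$. Since $\|\tilde b\|,\|\tilde c\|\le2\sqrt N$, the two norms in (9) sum to at most $4N$. Consequently,

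$$\|(\tilde Ax)_+\|\le6N,\qquad \|(\tilde A^Ty)_-\|\le6N,\qquad \tilde c^Tx+\tilde b^Ty\le0 .$$

If both $\|x\|$ and $\|y\|$ are at least $H$, choose a vector whose term in the last sum is nonpositive. Otherwise choose the longer vector. Its norm is at least $H^2$, and its term is at most $2\sqrt NH$.

Suppose that $x$ is chosen, and put $\bar x=x/\|x\|$. Both $\|(\tilde A\bar x)_+\|$ and $\tilde c^T\bar x$ are at most $6N/H$. Set

$$A'=\tilde A-(\tilde A\bar x)_+\bar x^T,\qquad c'=\tilde c-(7N/H)\bar x .$$

Then $\bar x\ge0$, $A'\bar x\le0$ and $c'^T\bar x<0$, which certifies dual infeasibility. The extra perturbation is at most $13N/H=\varepsilon/2$. If $y$ is chosen, the symmetric change gives $\bar y\ge0$, $A'^T\bar y\ge0$ and $b'^T\bar y<0$, which certifies primal infeasibility. □

**Proposition 1.** *Suppose that $\|X\|_2\le1$ and that $X$ is accessed only through products with $X$ and $X^T$. Theorem 1 holds with passes replaced by products. Conversely, any algorithm that finds an $\varepsilon$-backward solution with probability at least $1/2$ needs $\Omega(1/\varepsilon)$ products, even for ridge regression with $n=d=\operatorname{poly}(1/\varepsilon)$.*

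**Proof.** For the upper bound, replace step 4 of Algorithm 1 by $a\leftarrow\beta(a)$. This map is now a contraction with factor $1/4$.

For the lower bound, we use [17, Theorem 2.8]. It states that, for $n$ at least a fixed polynomial in $k$, reaching $\|Xw-y\|\le\|y\|/n$ with probability $5/6$ on all $n\times n$ systems of condition number at most $k$ requires $\Omega(k\log n)$ products.

Take $k=1/(16\varepsilon)$. After $O(\log n)$ steps of the power method, we can rescale $X$ so that, with high probability, its singular values lie in $[8\varepsilon,1]$. Those of $X+E$ are then at least $7\varepsilon$. A backward solution of ridge regression with $n\lambda=\varepsilon^2$ satisfies

$$\|w\|\le\|y\|/(7\varepsilon),\qquad \|(X+E)w-y\|\le\|y\|/50 .$$

Thus $\|Xw-y\|\le\|y\|/2$, which one more product can check. Repeating on the residual $O(\log n)$ times, and discarding failed runs, solves the linear system with the required probability. Each run must therefore use $\Omega(k)$ products. □

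## 7. Conclusions and Future Work

Convex RERM can be solved exactly on $\varepsilon$-nearby data in $\tilde O(1/\varepsilon)$ passes, with only a doubly logarithmic dependence on conditioning. For linear programs there is no such dependence.

The guarantee has limits. The matrix $E$ is generally dense and depends on the labels. For a sensitive problem, the output may be far from the minimizer on the original data. The analysis assumes exact arithmetic, the constants are not optimized, and we report no experiments. It remains open whether the factor $\log\log\Gamma$ can be removed for all convex losses.

## Appendix A

### Appendix A.1. Proof of Lemma 1

Clearly $Ew=p$. Neutrality says $w^Tq+\alpha^Tp=0$, so

$$E^T\alpha=-q+\frac{\alpha^Tp+w^Tq}{\|w\|^2}\,w=-q .$$

By (3), $(X+E)w=u$ and $-(X+E)^T\alpha=\xi$. The two Fenchel equalities give

$$P_{X+E}(w)-D_{X+E}(\alpha)=\alpha^Tu+w^T\xi=0 .$$

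The two terms of (5) are orthogonal in the Frobenius inner product, which gives the norm bound. Expanding the first inequality of (4) for two neutral pairs gives (6). Positive rescaling of either pair preserves (6). □

### Appendix A.2. Proof of Lemma 2

Let $\alpha_0=\nabla f(0)$, and let $q$ be the shortest vector in $X^T\alpha_0+\partial g(0)$. If $\|q\|\le\varepsilon\|\alpha_0\|$, return $w=0$, $\alpha=\alpha_0$ and $E=-\alpha_0q^T/\|\alpha_0\|^2$, with $E=0$ when $\alpha_0=0$.

Assume now that $\|q\|>\varepsilon\|\alpha_0\|$. For a pair, write $s=\|z\|+\|v\|$. By (3), $\|u\|\le\sqrt n\,s$.

*Smooth losses.* Rescale the objective and the unit of $w$ so that $\lambda=1$ and $\|\alpha_0\|=1$. This leaves $X$ unchanged and makes $f$ smooth with constant $L=\kappa/n$.

The function $P_X$ is $1$-strongly convex and $(1+\kappa)$-smooth, and $\varepsilon<\|\nabla P_X(0)\|\le\sqrt n$. Since $w^*=-X^T\alpha^*$ and $\alpha^*=\nabla f(Xw^*)$,

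$$\frac{\varepsilon}{1+\kappa}\le\|w^*\|\le\sqrt n,\qquad \frac{\|w^*\|}{\sqrt n}\le\|\alpha^*\|\le1+\kappa .$$

This proves item 1. Item 2 follows from $1\le\|\alpha\|+L\|u\|\le(1+\kappa)s$. If $\langle z,v\rangle\le0$, cocoercivity of $\nabla f$ gives

$$0\ge\|w\|^2+\alpha^Tu\ge\|w\|^2+\|\alpha-\alpha_0\|^2/L-\|u\| .$$

Hence $\|z\|^2\le(1+2L)\|u\|+2\le(\sqrt n+2+4\kappa)s$, which proves item 3.

*SVM and Lasso.* In both cases $\|\alpha_0\|=n^{-1/2}$. If $\langle z,v\rangle\le0$, convexity gives $f(u)+g(w)\le f(0)+g(0)\le1$. It follows that $\|z\|\le3/\lambda$. This proves item 3 and the upper bounds in item 1.

For the SVM, either $\|u\|\ge1$ or $\alpha=\alpha_0$, so $s\ge n^{-1/2}$. Likewise, either $\|w^*\|\ge1$ or $\alpha^*=\alpha_0$. Since $\lambda w^*=-X^T\alpha^*$, we get $\|w^*\|\ge\varepsilon/\sqrt n$ and $\|\alpha^*\|\ge\lambda\varepsilon/n$.

For the Lasso, $\alpha=\alpha_0+u/n$, so $2s\ge n^{-1/2}$. Since $-X^T\alpha^*\in\partial g(w^*)\subseteq\partial g(0)$,

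$$\varepsilon/\sqrt n<\|q\|\le\|X^T(\alpha^*-\alpha_0)\|\le\|w^*\| .$$

Finally, $w^*\ne0$ implies $\|X^T\alpha^*\|\ge\lambda$, so $\|\alpha^*\|\ge\lambda/\sqrt n$. □

### Appendix A.3. Proof of Lemma 3

*Inner loop.* For any $a$, the optimality conditions of the two proximal maps show that $z=(w(a),\beta(a))$ and $v=(\bar c-z+e)/\theta$ form a pair of $M_\tau$. It satisfies $z+\theta v=\bar c+e$. Let $\bar z=(\bar w,\bar\alpha)$ solve this equation with $e=0$. By (4), $\|z-\bar z\|\le\|e\|$.

Define $\Phi=\Psi+Q$, where

$$\Psi(a)=\tfrac12f_\tau^*(a)+\tfrac12\|a-\bar c_\alpha\|^2,\qquad Q(a)=-\tfrac12\min_w\big\{a^TXw+g_\tau(w)+\|w-\bar c_w\|^2\big\}.$$

The function $\Psi$ is separable and $1$-strongly convex. The function $Q$ is convex, with $\nabla Q(a)=-Xw(a)/2$. This gradient is $n/4$-Lipschitz, and $Q$ is $1/4$-smooth along each coordinate. The point $\beta(a)$ minimizes $\Psi+\langle\nabla Q(a),\cdot\rangle$, and its fixed point $\bar\alpha$ minimizes $\Phi$.

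With $\beta=\beta(a)$, put

$$G_i=\Psi_i(a_i)-\Psi_i(\beta_i)+\nabla_iQ(a)(a_i-\beta_i).$$

Strong convexity gives $G_i\ge\frac12(a_i-\beta_i)^2$. Updating coordinate $i$ therefore decreases $\Phi$ by at least $G_i-\frac18(a_i-\beta_i)^2\ge\frac34G_i$. Convexity of $Q$ gives $\sum_iG_i\ge\Delta(a)$, where $\Delta=\Phi-\min\Phi$. So each update multiplies $\mathbb E\Delta$ by at most $1-\frac3{4n}$.

The expected decrease cannot exceed $\Delta(a)$. Hence $\frac3{8n}\|a-\beta\|^2\le\Delta(a)$, and $\|e\|^2\le n^2\Delta(a)$.

The map $\beta$ is $n/4$-Lipschitz, so the starting point $a^0=\beta(0)$ has $\|a^0\|\le2n\|\bar\alpha\|$. Also, $\nabla Q(a^0)-\nabla Q(0)\in\partial\Phi(a^0)$. Strong convexity then gives $\Delta(a^0)\le n^4\|\bar z\|^2$. After $k$ executions of step 4,

$$\mathbb E\|e\|^2\le n^6\exp(-3k/4)\|\bar z\|^2 .$$

The test in step 5 succeeds whenever $\|e\|\le\sigma'\|\bar z\|/2$. By Markov's inequality, the expected number of passes is $O(\log(n/\sigma'))=O(\ell)$.

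*Outer loop.* Let $(\tilde z,\tilde v)\in M_\tau$ satisfy $\tilde z+\tilde v=c$. Then $\tilde z+\theta\tilde v=(1-\theta)\tilde z+\theta c$. For the outer iterates $z_k$, put $r_k=\|z_k-\tilde z\|$. By (4),

$$r_{k+1}\le(1-\theta)r_k+\sigma'\|z_{k+1}\|,\qquad r_0=\|\tilde z\| .$$

Since $2\sigma'\le\theta$, induction gives $r_k\le\|\tilde z\|$, and hence

$$r_k\le\big((1-\theta)^k+2\sigma'/\theta\big)\|\tilde z\| .$$

The last two iterates thus have $r_k,r_{k+1}\le3\sigma'\|\tilde z\|/\theta$. In particular, $\|z_{k+1}\|\ge\|\tilde z\|/2$. Finally,

$$z_{k+1}+v_{k+1}-c=\theta^{-1}\big(e_{k+1}+(1-\theta)(z_k-z_{k+1})\big),$$

and this vector has norm at most $8\sigma'\|\tilde z\|/\theta^2\le\sigma\|z_{k+1}\|$. There are $O(\ell/\varepsilon)$ outer iterations. □

### Appendix A.4. Proof of Lemma 4

An output of Resolve$(\tau,\rho c)$ satisfies

$$\|v\|\le\rho+2\|z\|,\qquad \langle z,v\rangle\le\rho\|z\|-(1-\sigma)\|z\|^2 .$$

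Thus $\langle z,v\rangle>0$ implies $\|z\|\le2\rho$ and $\|z\|+\|v\|\le7\rho$. At $\rho=1/(8B)$ this would contradict item 2 of Assumption 3. So the initial lower pair has $\langle z_-,v_-\rangle\le0$.

*No failure.* Suppose that $(z',v')$ exists as stated, but $\langle z,v\rangle\le0$ at $\rho=20B/\delta^2$. Item 3 gives $\|z\|^2\le B(\rho+3\|z\|)$. If $\|z\|\ge\delta\rho/3$, this yields $\|z\|\le6B/\delta$ and $\rho\le18B/\delta^2$, which is false. Hence $\|z\|<\delta\rho/3$. By (4) and the neutrality of $(z',v')$,

$$\langle z,v\rangle\ge\langle z',v\rangle+\langle z,v'\rangle\ge\|z'\|\,(\delta\rho-3\|z\|)>0,$$

a contradiction.

*Cost and accuracy.* Each round of step 2 halves $\log(\rho_+/\rho_-)$. The number of rounds is $O(\log\log(B/\delta)+\log(1/\sigma))=O(\ell+\log\log\Gamma)$.

At the end, write $\rho=\rho_+$ and $m_\pm=z_\pm+v_\pm$. We have $\|z_+\|\le2\rho$ and, by (4),

$$\|z_+-z_-\|\le\|m_+-m_-\|\le\sigma(\rho+\|z_+\|+\|z_-\|).$$

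It follows that $\|z_-\|\le3\rho$, then $\|m_+-m_-\|\le6\sigma\rho$, and then $\|h_+-h_-\|\le6\Lambda\sigma\rho$.

The function $\psi(h)=\langle J(h),h-J(h)\rangle$ is continuous. Since $J(h_\pm)=z_\pm$ and $K$ is skew, $\psi(h_\pm)=\langle z_\pm,v_\pm\rangle$. So $\psi$ has a zero on the segment, and step 4 returns a neutral pair of $M_\tau$.

Any zero $h$ within distance $\sigma\rho$ of the segment has $\|h-h_+\|\le7\Lambda\sigma\rho$. The map $h\mapsto h+KJ(h)/\eta$ is $\Lambda$-Lipschitz and sends $h_+$ to $m_+$. Therefore

$$\|z+v-\rho c\|\le7\Lambda^2\sigma\rho+2\sigma\rho\le\delta\rho .\qquad\square$$

### Appendix A.5. Proof of Lemma 5

Write $(\hat z,\hat v)=(z,v)/\rho$. Neutrality and (8) give

$$\|\hat z\|^2+\|\hat v\|^2\le(1+\delta)^2\le1.001 .$$

If $\|\Pi\hat z\|\ge0.99$, then $\|\hat v\|\le0.145$. Both properties of the output follow.

Let $z^\circ=T_\tau z^*/\|T_\tau z^*\|$, with $z^*$ from item 1 of Assumption 3. In all three cases, $\|(I-\Pi)z^\circ\|\le\Gamma^2/t^2\le\delta$.

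For the random start, $Y=\langle z^\circ,c\rangle^2$ has $\mathbb EY\ge1/(4N)$ and $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality and symmetry show that, with probability at least $3/32$,

$$\langle z^\circ,c\rangle\ge\frac1{4\sqrt N}=600\delta. \tag{A1}$$

Whenever (A1) holds, Lemma 4 applies with the neutral pair $(T_\tau z^*,0)$, so the call succeeds. Inequality (6) gives $\langle z^\circ,\hat v\rangle\le0$. Consequently,

$$\langle z^\circ,\Pi\hat z\rangle\ge\langle z^\circ,\hat z+\hat v\rangle-\delta(1+\delta)\ge\langle z^\circ,c\rangle-3\delta\ge0.995\,\langle z^\circ,c\rangle .$$

If the algorithm does not stop, then $0<\|\Pi\hat z\|<0.99$. The next center has correlation at least $1.005\langle z^\circ,c\rangle$, so (A1) persists. A correlation cannot exceed one, so the algorithm stops within $\lceil201\log(1/\delta)\rceil$ calls. The expected number of random starts is at most $32/3$. □

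### Appendix A.6. Implementing the Scalar Search

Suppose first that $g$ is separable, and that its components and the losses are piecewise linear–quadratic with $O(1)$ pieces. This covers the SVM, ridge regression, the Lasso and Theorem 2. Along the segment, $J$ is piecewise affine with $O(N)$ breakpoints, so $\psi$ is piecewise quadratic. Sort the breakpoints, locate a sign change by binary search, and solve one quadratic equation. This takes $O(N\log N)$ operations.

Now suppose that $g=\frac\lambda2\|w\|^2$ and the losses are arbitrary, as in logistic regression. The first block of $\mathcal N_\tau$ is $w\mapsto\mu w$, where $\mu=\lambda/(\eta\tau^2)$. This block contributes $\mu\|w\|^2$ to $\psi$.

Put $r=\sigma\rho/(1+\mu)$. The segment has length at most $\rho$, and $\psi$ is $O(\Lambda\rho)$-Lipschitz on it. After $O(\ell+|\log\mu|)$ bisections, we have a point with $-\mu r^2\le\psi\le0$. Lengthen $w$ to norm $\sqrt{\|w\|^2-\psi/\mu}$, in any direction if $w=0$. This makes $\psi$ exactly zero and moves $h$ by at most $(1+\mu)r=\sigma\rho$, which Appendix A.4 allows. In the units of Lemma 2, the search takes $O(N(\ell+\log\Gamma))$ operations and no passes over the data.
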